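\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\title{Product-Form Traffic Signal Control with Switching Loss:\\ Construction, Optimality, and Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal that loses time at each phase change must serve traffic in platoons, and platoons couple neighboring intersections. This paper shows that a signalized network can nevertheless be controlled so that its queue is bounded by a sum of purely local terms. We assume Poisson entries, independent turning, and unlimited storage, and we allow arbitrary size, topology, and phases. We construct virtual queues that preserve Poisson traffic exactly and whose departure times a real signal meets on every sample path, with all switching losses paid. The virtual network has a product-form stationary distribution and always holds at least as many vehicles as the real one. An intersection with switching loss $I_n$ and load $\rho_n<1$ contributes $O((I_n+1)/(1-\rho_n))$ to the mean total queue if it knows $1-\rho_n$ within a factor of two. If each of its phases serves one movement, it needs no demand information at all. With general phases and no demand information it contributes $O((I_n+1)/(1-\rho_n)^2)$, and the square is unavoidable among Poisson-preserving rules that reset when empty. All constants are local. When intersections have bounded parameters and each receives a stream that splits between conflicting movements, we prove a matching lower bound for every controller, including centralized and clairvoyant ones. The optimal total queue is then $\sum_n I_n/(1-\rho_n)$, up to a factor independent of the network size and one vehicle per intersection. In contrast, variable-timescale max-pressure control can be worse than optimal by a factor proportional to the number of intersections.
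\end{abstract}

\section{Introduction}

Every change of signal phase wastes some service time. Since \citet{webster}, it has been understood that an isolated intersection with lost time $I$ and load $\rho$ should therefore operate on a timescale of order $I/(1-\rho)$. Much less is known for networks. Max-pressure (MP) control stabilizes all admissible demand when switching is free \citep{te,varaiya}, and biased and switching-curve variants keep this property when it is not \citep{hsiehmulti,scmp}; see \citet{review} for a survey. Stabilizing policies are also known for production networks with setups \citep{ks,dj}, for which \citet{bn} give computable lower bounds on cost.

Delay guarantees under random demand are more restricted. For a single server with switching loss, \citet{hsiehsingle} bound the moment of order $1-\alpha$ of the queue by $O(1/(1-\rho))$, where $\alpha>0$ is a policy parameter. \citet{wmj} analyze one crossbar switch in heavy traffic, and \citet{hsiehmulti} leave optimal delay in multi-hop signal networks for future work.

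Our starting point is the Variable-Timescale Max-Pressure (VT-MP) controller of \citet{tan}, in which intersection $n$ uses its own decision interval $T_n=\kappa I_n/(1-\rho_n)$. That study proves stability. It assesses performance through a surrogate that adds up one term per intersection, each of order $I_n/(1-\rho_n)^2$ at the recommended interval. The surrogate is not shown to bound any queue. It does, however, express the premise behind local timing, and it leads to a precise question: \emph{can a network be controlled so that each intersection costs only what its own load and switching loss dictate?}

Without switching loss, such decompositions come from Burke's theorem and product-form networks \citep{burke,kelly}. They can be transferred to constrained schedulers by emulating a product-form system \citep{js,swz,sx}. Switching loss obstructs this approach. A signal emits platoons, which is why networks of signals are usually analyzed approximately \citep{bvl}. Moreover, a signal can follow a virtual queue only with a lag of about one cycle, and the cycle must grow without bound as the load approaches one.

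We overcome this by building the signal timescale into the virtual queue. The virtual queue runs slowly enough to pay for the phase changes and holds each vehicle long enough to cover the current cycle. It does both in a way that keeps its output exactly Poisson. Under Poisson entries, independent turning, and unlimited storage, we obtain three results.

\begin{enumerate}
\item We give a local controller whose virtual network has an exact product form and dominates the real total queue (Theorem~\ref{thm:network}). The mean total queue is at most $\sum_n C_n(I_n+1)/(1-\rho_n)$, where $C_n$ depends only on the phases and saturation flows at $n$. The only demand information used is a factor-two estimate of $1-\rho_n$, and intersections with single-movement phases do not need even this. To our knowledge, no additive bound with local constants was previously known for stochastic networks with switching loss.

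\item We determine the cost of having no load information, among Poisson-preserving rules that reset when empty (Theorem~\ref{thm:dichotomy}). At any intersection where no phase serves all movements, the best worst-case order is $(1-\rho)^{-1}$ if every phase serves one movement, and $(1-\rho)^{-2}$ otherwise.

\item We prove an additive lower bound for all controllers (Theorem~\ref{thm:lower}). It matches the upper bound, uniformly in the network size, when local parameters are bounded and every intersection has conflicting turns. We also show that VT-MP can lose a factor proportional to the number of intersections (Theorem~\ref{thm:vtmp}).
\end{enumerate}

Several ingredients are borrowed. We use the insensitivity of Whittle networks \citep{bp02,zachary}, and the store-and-forward allocation of Massouli\'e and \citet{bp03}, which \citet{swz} introduced to switched networks. Ordering jobs by virtual finishing times is the idea of fair queueing \citep{pg}. Square-root cycle lengths appear in \citet{kovacs}, and reserving a queue-dependent share of time for phase changes appears in the fluid model of \citet{nc}. For deterministic demand with known rates, regulators decouple machines with setups \citep{phk}. The new elements are the two virtual queues, the proofs that a signal with switching loss meets their departure times, and the lower bounds.

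Section~\ref{sec:model} sets up the model. Section~\ref{sec:node} treats a single intersection, and Section~\ref{sec:network} treats networks. Section~\ref{sec:conclusion} concludes. Three longer calculations are given in the appendices.

\section{Signalized Networks and the Separability Problem}
\label{sec:model}

This section describes the traffic model, records what switching loss permits and forbids, and defines the virtual queues that a signal will follow.

\subsection{Network model}

We use a continuous-time store-and-forward model with individual vehicles. There is a finite set $\mathcal V$ of intersections. Intersection $n$ controls a finite set $\mathcal M_n$ of movements, and $\mathcal M$ is the disjoint union of these sets. Movement $e$ has a first-in-first-out queue $Q_e(t)$ with unlimited storage, a saturation flow $\mu_e>0$, and a headway $h_e=1/\mu_e$. The phases $p\in\mathcal P_n$ are nonempty subsets of $\mathcal M_n$ that together cover it.

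A \emph{signal sequence} at $n$ is a succession of green periods, each showing one phase and separated from the next by at least the switching loss $I_n>0$. A green period $(s,s+u]$ of phase $p$ offers each $e\in p$ a \emph{discharge opportunity} at the times $s+kh_e$, $1\le k\le\lfloor\mu_eu\rfloor$. At an opportunity, the first vehicle that was already waiting, if there is one, is discharged.

Vehicles enter movement $e$ as a Poisson process of rate $\lambda_e$. The $k$th vehicle discharged from $e$ proceeds at once to $\xi_e(k)\in\mathcal M\cup\{\mathrm{exit}\}$, where $\PP(\xi_e(k)=f)=r_{ef}$. All entry processes and turning choices are independent. The matrix $R=(r_{ef})$ has spectral radius less than one, and the flow vector $\nu$ solves $\nu=\lambda+R^{\top}\nu$. The network starts empty. Writing $|x|$ for the sum of the entries of $x$, we measure performance by
\[
\overline Q=\limsup_{t\to\infty}\frac1t\int_0^t|Q(s)|\,ds .
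\]

\subsection{Local load and switching loss}

For $w\in\mathbb R_+^{\mathcal M_n}$, the green time needed to serve $w$ is
\[
\|w\|_n=\min\Big\{\sum_{p}g_p:\ g\ge0,\ \ \mu_e\sum_{p\ni e}g_p\ge w_e\ \text{ for all } e\in\mathcal M_n\Big\}.
\]
By linear programming duality, $\|w\|_n=\max_{1\le j\le J_n}a_j\cdot w$ for finitely many vectors $a_j\ge0$. We fix a shortest such list. The \emph{local load} $\rho_n$ is the norm $\|\cdot\|_n$ of the restriction of $\nu$ to $\mathcal M_n$, as in \citet{tan}. Let $h_n^-$ and $h_n^+$ be the smallest and largest headways at $n$, and put
\[
L_n=|\mathcal P_n|\,(I_n+h_n^+),\qquad U_n=\max_{p\in\mathcal P_n}\sum_{e\in p}\mu_e .
\]
Thus $L_n$ is an allowance for the time lost in one cycle, and $|w|\le U_n\|w\|_n$. We omit the index $n$ when a single intersection is considered.

\begin{lemma}[Cycles and the switching budget]
\label{lem:cycle}
(a) For every $w\ge0$, a cycle of length $L+\|w\|$ that begins with a transition can offer each movement $e$ at least $\lceil w_e\rceil$ opportunities.

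(b) If a signal sequence has begun $N$ green periods by time $t$ and has offered each $e$ at least $D_e$ opportunities, then $I(N-1)\le t-\|D\|$.
\end{lemma}

\begin{proof}
(a) Take $g$ optimal for $w$. Give each phase a transition followed by a green period of length $g_p+h^+$. Movement $e$ receives at least $\sum_{p\ni e}\lfloor\mu_eg_p+1\rfloor\ge w_e$ opportunities, and this number is an integer.

(b) The green times used up to $t$ are feasible in the program defining $\|D\|$, and they sum to at most $t-I(N-1)$.
\end{proof}

\subsection{Release rules and the Burke property}

Each intersection will keep a virtual queue of \emph{tokens}, labeled by movements. The signal must offer a discharge opportunity for each token before that token leaves.

\begin{definition}[Release rule]
\label{def:rule}
A \emph{release rule} is a time-homogeneous Markov process that receives tokens and later releases them. Its evolution between arrivals and its response to an arrival are fixed, possibly random, mechanisms that do not involve the arrival rates. Its state determines the vector $X$ of tokens held, and exactly one state has $X=0$.

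A signal sequence \emph{realizes} the rule if every released token is assigned its own opportunity on its movement, after its arrival and no later than its release. The rule is \emph{realizable online} if some controller that sees only the past realizes it for every locally finite arrival sequence.
\end{definition}

\begin{definition}[Burke property]
\label{def:burke}
Feed a release rule with independent Poisson streams of rates $\nu$. It is \emph{Burke at $\nu$} if it has a stationary ergodic regime with $\PP(X=0)>0$ in which, for each $t$, the releases up to $t$ form independent Poisson streams of rates $\nu$ and are independent of the state at $t$. It is a \emph{load-free Burke rule} if it is Burke at every $\nu$ with $\|\nu\|<1$.
\end{definition}

This is quasi-reversibility in the sense of \citet{kelly}. We verify it through the following known result \citep[Theorem~2 and Example~1]{zachary}. Here $1_i$ denotes a unit vector.

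\begin{lemma}[Whittle networks]
\label{lem:whittle}
Consider finitely many stations with independent Poisson external arrivals, open Markov routing, and throughputs $\nu_i$. Each visit to station $i$ brings a fixed amount of work $w_i>0$. Let $\Phi$ be a positive function of the occupancy vector $x$. Suppose a nonempty station $i$ works at total rate $\Phi(x-1_i)/\Phi(x)$, shared equally among its customers. If
\[
G=\sum_x\Phi(x)\prod_i(\nu_iw_i)^{x_i}<\infty,
\]
then there is a stationary regime in which $x$ has probability $G^{-1}\Phi(x)\prod_i(\nu_iw_i)^{x_i}$. Given $x$, the residual works are independent and uniform on the intervals $(0,w_i)$.
\end{lemma}

In such a network the empty state has positive probability and can be reached from every state. The stationary regime is therefore ergodic, and time averages from the empty state converge almost surely to stationary means.

A \emph{Whittle rule} is a release rule in which a token of movement $e$ passes through two stations $(e,1)$ and $(e,2)$ governed as in Lemma~\ref{lem:whittle}. We write $x$ and $y$ for the occupancy vectors of the first and second stage, so that $X=x+y$, and $G(\nu)$ for the normalizing constant.

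\begin{lemma}[Whittle rules are Burke]
\label{lem:burke}
A Whittle rule is Burke at every $\nu$ with $G(\nu)<\infty$.
\end{lemma}

\begin{proof}
After each station $(e,2)$, append a chain of stations with works $u_1,\dots,u_k$. Multiply $\Phi$ by $1/l!$ for each new station, where $l$ is its occupancy. The new stations are pure delays, so their occupancies at time $t$ count the releases in consecutive intervals before $t$. By Lemma~\ref{lem:whittle}, these counts are independent Poisson variables with means $\nu_eu_i$, independent of the state of the rule. The lengths $u_i$ are arbitrary.
\end{proof}

The problem is thus to find Whittle rules that hold few tokens and that a signal with switching loss can realize.

\section{Burke's Theorem for a Signalized Intersection}
\label{sec:node}

We give one construction for arbitrary phases and a second for single-movement phases. We then show that their dependence on the load cannot be improved among load-free Burke rules. Throughout this section, $\nu$ is the vector of token arrival rates and $\rho=\|\nu\|$.

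\subsection{Arbitrary phases}

Define $\psi$ on $\mathbb Z_+^{\mathcal M_n}$ by
\[
\sum_x\psi(x)z^x=\prod_{j=1}^J(1-a_j\cdot z)^{-1},\qquad z^x=\prod_ez_e^{x_e},
\]
and set $\psi=0$ at vectors with a negative entry. Every movement has $a_{je}>0$ for some $j$, so $\psi(x)>0$ for $x\ge0$. Multiplying the series by $1-a_j\cdot z$ leaves nonnegative coefficients. Hence
\begin{equation}
\sum_ea_{je}\,\psi(x-1_e)\le\psi(x)\qquad\text{for all }j .
\label{eq:sfa}
\end{equation}
The ratios $\psi(x-1_e)/\psi(x)$ form the store-and-forward allocation, and \eqref{eq:sfa} says that its norm is at most one.

A \emph{timescale function} is a nondecreasing $T:\mathbb Z_+\to[L,\infty)$ with $T(k)>L$ for $k\ge1$. It defines a Whittle rule with unit work at every station and
\begin{equation}
\boxed{\ \Phi(x,y)=\psi(x)\,\frac{2^{|y|}}{\prod_ey_e!}\ \frac{\prod_{k=1}^{|x|+|y|}T(k)}{\prod_{k=1}^{|x|}\big(T(k)-L\big)}.\ }
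\label{eq:phiT}
\end{equation}
Introduce the clock $v(t)=\int_0^t ds/T(|X(s)|)$. Taking ratios in \eqref{eq:phiT} shows that station $(e,1)$ works at rate
\begin{equation}
\big(T(|x|)-L\big)\,\frac{\psi(x-1_e)}{\psi(x)}\,v'(t),
\label{eq:rate}
\end{equation}
and that each token in the second stage is served at rate $v'(t)/2$. A token therefore stays in the second stage while the clock advances by exactly two.

\begin{proposition}[Realization of any timescale function]
\label{prop:realT}
For every timescale function, the rule \eqref{eq:phiT} is realizable online.
\end{proposition}

\begin{proof}
Let $W_e(t)$ be the cumulative work done at station $(e,1)$. Cycle $k$ is the interval $(t_k,t_{k+1}]$, where $t_0=0$, $t_1=L$, and
\[
t_{k+1}=t_k+L+\|W(t_k)-W(t_{k-1})\|,\qquad k\ge1 .
\]
By Lemma~\ref{lem:cycle}(a), cycle $k$ can offer movement $e$ at least $\lfloor W_e(t_k)\rfloor-\lfloor W_e(t_{k-1})\rfloor$ opportunities. Assign that many to tokens in order of arrival. Since work is done only on tokens that have arrived, each opportunity follows the arrival of its token.

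We claim that $v(t_{k+1})-v(t_k)\le1$ for all $k$. For $k=0$ this holds because $T\ge L$. Suppose it holds for $k-1$, and let $M$ be the maximum of $|x|$ on $[t_{k-1},t_k]$. By \eqref{eq:sfa} and \eqref{eq:rate},
\[
t_{k+1}-t_k\le L+\big(T(M)-L\big)\big(v(t_k)-v(t_{k-1})\big)\le T(M).
\]
The $M$ tokens that were together in the first stage must still pass through the second. They are all held as long as $v<v(t_{k-1})+2$, and hence as long as $v<v(t_k)+1$. From $t_k$ until the clock reaches $v(t_k)+1$, we therefore have $v'\le1/T(M)$. Reaching that value takes at least $T(M)$ units of time, which proves the claim.

Tokens of one movement leave the first stage in order of arrival. If the $i$th leaves at $s\in(t_{k-1},t_k]$, then $W_e(t_k)\ge i$, so its opportunity occurs by $t_{k+1}$. It is released when the clock reads $v(s)+2$, which by the claim is at least $v(t_{k+1})$.
\end{proof}

In words, a cycle can be long only if many tokens were recently present, and those same tokens slow the clock until the cycle is over. We use two timescale functions. The \emph{fixed-timescale rule} has constant $T>L$. The \emph{square-root rule} has $T(k)=L+\sqrt{Lk/(2U)}$.

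\begin{proposition}[Mean token populations]
\label{prop:means}
(a) The fixed-timescale rule is Burke whenever $(1-\rho)T>L$, and then
\begin{equation}
\E X_e=\nu_e\Big(2T+\sum_{j=1}^J\frac{a_{je}T}{(1-a_j\cdot\nu)T-L}\Big).
\label{eq:fixedmean}
\end{equation}
If $T=\kappa L/(1-\rho)$ with $2\le\kappa\le4$, then $\E|X|\le(8UL+2J)/(1-\rho)$.

(b) The square-root rule is a load-free Burke rule, and $\E|X|\le(72UL+4J)/(1-\rho)^2$ for all $\rho<1$.
\end{proposition}

\begin{proof}
For constant $T$, summing \eqref{eq:phiT} gives
\[
G(\nu)=\exp(2T|\nu|)\prod_j\Big(1-\frac{T}{T-L}\,a_j\cdot\nu\Big)^{-1}.
\]
Lemma~\ref{lem:burke} and $\E X_e=\nu_e\,\partial\log G/\partial\nu_e$ give the first two assertions. Summing \eqref{eq:fixedmean} over $e$, with $|\nu|\le U$ and $a_j\cdot\nu\le\rho$, gives $(1-\rho)\E|X|\le2\kappa UL+J\kappa/(\kappa-1)$. Part (b) is proved in Appendix~\ref{app:sqrt}.
\end{proof}

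\subsection{Single-movement phases}

Suppose now that every phase consists of one movement, so that $\rho=\sum_e\nu_eh_e$. This covers crossings of two one-way streets and split phasing with one queue per approach. It also covers machines with setups and fixed processing times. In this case a single rule attains order $1/(1-\rho)$ at all loads. Put
\[
\alpha=\frac{h^-}{h^+},\qquad m=\frac{220\,L}{\alpha^2h^-}.
\]
The \emph{self-timed rule} is the Whittle rule with work $h_e$ at both stations of movement $e$ and
\begin{equation}
\Phi(x,y)=\frac{\prod_{k=1}^{|x|}(m+k)}{\prod_ex_e!}\cdot\frac{|y|!}{\prod_ey_e!}.
\label{eq:phiS}
\end{equation}
Each first-stage token is served at rate $1/(m+|x|)$, as in a processor-sharing queue with $m$ permanent customers. The second stage is an ordinary processor-sharing queue.

Let $Y(t)$ be the first-stage work already received by the tokens now in the first stage. Let $V(t)$ be the work remaining in the second stage, and set $Z=Y+V$. A cycle that starts at time $t$ is given the length
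\begin{equation}
\boxed{\ \frac{\alpha}{10}\big(Z(t)+mh^-\big).\ }
\label{eq:cycle}
\end{equation}
At the start of the cycle, list the tokens that have arrived and have no opportunity yet, in the order in which they leave the first stage. Later arrivals do not affect this order. \emph{Call} the longest initial segment of the list whose headways sum to at most the cycle length minus $|\mathcal P|I$. Serve the called tokens within the cycle, using at most one transition and one green period per movement.

\begin{proposition}[The self-timed rule]
\label{prop:self}
If every phase consists of one movement, the controller above realizes the self-timed rule online. The rule is a load-free Burke rule, and for $\rho<1$,
\begin{equation}
\E X_e=\frac{(m+2)\,\nu_eh_e}{1-\rho}.
\label{eq:selfmean}
\end{equation}
\end{proposition}

\begin{proof}
Summing \eqref{eq:phiS} gives $G(\nu)=(1-\rho)^{-(m+1)}(1-\rho)^{-1}$. This yields the Burke property and \eqref{eq:selfmean}. Appendix~\ref{app:self} proves that each token's cycle ends no later than its release.
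\end{proof}

The permanent customers pay for the phase changes, while the second stage covers a long cycle that is in progress when the first stage suddenly empties. By Lemma~\ref{lem:whittle},
\[
\E Z=\frac{(m+2)\sum_e\nu_eh_e^2}{2(1-\rho)} .
\]
The time average of \eqref{eq:cycle} is therefore of order $L/(1-\rho)$. The controller arrives at the scaling recommended by \citet{webster} and \citet{tan} without measuring $\rho$.

\subsection{The cost of not knowing the load}

The square in Proposition~\ref{prop:means}(b) is forced as soon as two movements share a phase. This includes the ordinary two-phase intersection with four approaches.

\begin{theorem}[Dichotomy for load-free Burke rules]
\label{thm:dichotomy}
Consider an intersection at which no phase contains all movements. Call a load-free Burke rule \emph{feasible} if, for every $\nu$ with $\|\nu\|<1$, the rule started empty is almost surely realized by some signal sequence, which may depend on the future.

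(a) If every phase consists of one movement, some feasible rule has $\E|X|=O((1-\rho)^{-1})$ uniformly over all $\nu$ with $\rho<1$, and no feasible rule has a smaller order.

(b) Otherwise, some feasible rule has $\E|X|=O((1-\rho)^{-2})$ uniformly over all such $\nu$. There is also a vector $\bar\nu$ with $\|\bar\nu\|=1$ such that every feasible rule satisfies
\[
\limsup_{\rho\uparrow1}\,(1-\rho)^2\,\E_{\rho\bar\nu}|X|\ \ge\ \frac{I}{250\,h^+}.
\]
\end{theorem}

\begin{proof}
The upper bounds are Propositions~\ref{prop:realT}--\ref{prop:self}. We prove the lower bound in (b) in four steps and return to (a) at the end.

\emph{Step 1: the stationary laws form an exponential family.} Let $\nu$ and $\nu'$ have the same support and norms less than one. Let $\pi$ and $\pi'$ be the corresponding stationary laws of $X$, and put $z_e=\nu'_e/\nu_e$ on the support. In the stationary regime, let $\sigma$ be the least integer $k\ge0$ with $X(-k)=0$. The rule is empty throughout a given unit interval with positive probability, so $\sigma$ is finite almost surely by ergodicity. Let $B_k$ be the vector of releases in $(-k,0]$, and set
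\[
\Lambda_k=z^{B_k}\exp\big(-k(|\nu'|-|\nu|)\big).
\]
Given $X(-k)=0$, the path on $(-k,0]$ depends on the rates only through the arrivals. If also $X(0)=x$, the arrival count is $x+B_k$. The Poisson likelihood ratio therefore gives
\[
\frac{\PP_{\nu'}(X(0)=x,\ \sigma=k)}{\pi'(0)}=z^x\,\frac{\E_\nu[\Lambda_k;\ X(0)=x,\ \sigma=k]}{\pi(0)} .
\]
Let $\mathcal G_k$ be generated by $X(0),X(-1),\dots,X(-k)$ and the releases in $(-k,0]$. Under $\nu$, the Burke property at time $-k$ shows that $B_{k+1}-B_k$ has independent Poisson entries with means $\nu$ and is independent of $\mathcal G_k$. Hence $\Lambda_k$ is a nonnegative $\mathcal G_k$-martingale, and optional stopping gives $\E_\nu[\Lambda_\sigma\mid X(0)]\le1$. Summing over $k$ yields $\pi'(x)/\pi'(0)\le z^x\pi(x)/\pi(0)$. Exchanging $\nu$ and $\nu'$ gives equality. Thus, for all rate vectors with a given support,
\begin{equation}
\pi_\nu(x)=\Psi(x)\nu^x/H(\nu),\qquad \Psi(0)=1,\qquad H(\nu)=\sum_x\Psi(x)\nu^x\ge1,
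\label{eq:family}
\end{equation}
where $\Psi$ does not depend on $\nu$.

\emph{Step 2: choice of demand.} Call a set of movements \emph{compatible} if it lies in some phase. Take an inclusion-maximal phase $p$ with $|p|\ge2$ and a movement $f\notin p$. Let $A\subseteq p$ be minimal such that $A\cup\{f\}$ is incompatible. Then $A$ is nonempty, and we pick $e\in A$. One of the following holds.
\begin{itemize}
\item[(i)] For some nonempty set $C$ not containing $e$ or $f$, both $C\cup\{e\}$ and $C\cup\{f\}$ are compatible, but $C\cup\{e,f\}$ is not.
\item[(ii)] For some movement $c\ne e$, the set $\{c,e\}$ is compatible, but $\{c,f\}$ and $\{e,f\}$ are not.
\end{itemize}
Indeed, if $|A|\ge2$, then (i) holds with $C=A\setminus\{e\}$. If $A=\{e\}$, pick $c\in p\setminus\{e\}$. Then (i) holds with $C=\{c\}$ when $\{c,f\}$ is compatible, and (ii) holds otherwise.

Set $\bar\nu_e=\mu_e/2$ and $\bar\nu_f=\mu_f/2$. In case (i) set $\bar\nu_c=\mu_c$ for $c\in C$, and in case (ii) set $\bar\nu_c=\mu_c/2$. All other entries are zero. Let $\tilde\nu$ be $\bar\nu$ with its $e$-entry halved. Two phases shown for half the time each can serve either vector. The demand on $C$, or on $\{c,f\}$, alone requires all the time. Hence $\|\bar\nu\|=\|\tilde\nu\|=1$.

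\emph{Step 3: movement $e$ waits.} Feed the empty rule at rates $\rho\tilde\nu$, put $\varepsilon=1-\rho$, and let $t\to\infty$ through times at which the rule is empty. At such times every token that has arrived has had its opportunity. So each movement $i$ has been green for at least $\rho\tilde\nu_it/\mu_i-o(t)$. Call $e$ \emph{red} when it is not green. It is red whenever all of $C\cup\{f\}$ is green in case (i), and whenever $f$ is green in case (ii). Its total red time is therefore at least $(\rho/2-|\mathcal M_n|\varepsilon)t-o(t)$. By Lemma~\ref{lem:cycle}(b), this time consists of at most $\varepsilon t/I+o(t)$ red periods.

Divide time into blocks of length $u=12h_e$. The long-run fraction of blocks with no arrival to $e$ is $\exp(-3\rho)$. Let $n_k$ be the number of blocks that lie inside the $k$th red period and contain such an arrival. Each red period loses at most $2u$ to incomplete blocks. For $\rho$ near one and $t$ large, it follows that
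\[
0.4\,t/u\le\sum_kn_k\le t/u .
\]
No token that arrives in a red period can be released before that period ends. The $k$th period thus contributes at least $un_k(n_k-1)/2$ to $\int_0^tX_e\,ds$. The Cauchy--Schwarz inequality and ergodicity give
\begin{equation}
\E_{\rho\tilde\nu}X_e\ \ge\ \frac u2\Big(\frac{0.16\,I}{u^2\varepsilon}-\frac1u\Big)=\frac{I}{150\,h_e\varepsilon}-\frac12 .
\label{eq:wait}
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:family} and Jensen's inequality,
\[
\log H(\rho\bar\nu)\ \ge\ \log\frac{H(\rho\bar\nu)}{H(\rho\tilde\nu)}=\log\E_{\rho\tilde\nu}2^{X_e}\ \ge\ (\log2)\,\E_{\rho\tilde\nu}X_e .
\]
Also, $\rho\,\frac{d}{d\rho}\log H(\rho\bar\nu)=\E_{\rho\bar\nu}|X|$. If the latter is at most $b/(1-\rho)^2$ for $\rho$ near one, integration gives $\log H(\rho\bar\nu)\le(b+o(1))/(1-\rho)$. By \eqref{eq:wait}, $b\ge I\log2/(150h_e)>I/(250h^+)$.

For the lower bound in (a), take two movements with $\tilde\nu_e=\mu_e/4$ and $\tilde\nu_f=3\mu_f/4$, and no other demand. Then $\|\tilde\nu\|=1$ and $e$ is red whenever $f$ is green, so Step~3 applies unchanged.
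\end{proof}

The obstruction comes from a movement that has spare capacity but must still sit through long red periods. Proposition~\ref{prop:means}(a) shows that supplying one number, the local timescale, removes it. The green splits and turning proportions need not be known.

\section{Product-Form Network Control}
\label{sec:network}

We now connect the intersections, bound the real queues by the token population, and compare the result with all other controllers and with VT-MP.

\subsection{Local formulation and the additive bound}

Each intersection runs one of the three rules, together with the controller that realizes it. Every entering vehicle creates a token at its entry movement. The $k$th token released from $e$ is sent to $\xi_e(k)$, the destination of the $k$th vehicle discharged from $e$. Tokens exist only inside the controllers, and vehicles simply obey the lights.

\begin{theorem}[Product form and additive queue bound]
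\label{thm:network}
Consider any network as in Section~\ref{sec:model} with $\rho_n<1$ for all $n$. Let each intersection use one of the following rules, and define $F_n$ accordingly:
\begin{align*}
&\text{fixed timescale, with } 2L_n\le(1-\rho_n)T_n\le4L_n: & F_n&=\frac{8U_nL_n+2J_n}{1-\rho_n};\\
&\text{self-timed, if every phase at $n$ has one movement:} & F_n&=\frac{(m_n+2)\rho_n}{1-\rho_n};\\
&\text{square root:} & F_n&=\frac{72U_nL_n+4J_n}{(1-\rho_n)^2}.
\end{align*}
Then the following hold.

(a) The control uses only past events: local entries, observed turns, and token releases at adjacent upstream intersections. At every time, the number of vehicles in the network is at most the number of tokens.

(b) The token network has a stationary regime in which the states of the rules at a fixed time are independent. Each has the law it would have in isolation under Poisson arrivals of rates $(\nu_e)_{e\in\mathcal M_n}$.

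(c) Almost surely, $\overline Q\le\sum_{n\in\mathcal V}F_n$.
\end{theorem}

\begin{proof}
(a) Up to time $t$, let $B_e(t)$, $O_e(t)$, and $D_e(t)$ count the token releases, the assigned opportunities, and the real discharges at $e$. Realization gives $B_e\le O_e$. We prove $O_e\le D_e$ by induction over the assigned opportunities in time order.

Suppose the $k$th assigned opportunity of $e$ occurs at $t$, and the inequality holds for all movements before $t$. At least $k$ tokens reached $e$ before $t$. Vehicles and tokens have the same entries and use the same sequences $\xi$, and $D_f\ge B_f$ before $t$ for every $f$. Hence at least $k$ vehicles reached $e$ before $t$. At least $k-1$ have been discharged, so the $k$th is discharged at $t$ at the latest. This completes the induction.

Thus $B_e\le D_e$, so $\xi_e(k)$ has been observed by the time the $k$th token is released. Moreover, the number of real exits is $\sum_e\#\{k\le D_e(t):\xi_e(k)=\mathrm{exit}\}$, which is at least the number of token exits. The comparison of populations follows.

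(b) The token dynamics depend only on the entries and on $\xi$. The tokens therefore form a network as in Lemma~\ref{lem:whittle}, with routing $R$ and with $\Phi$ equal to the product of the local functions. The normalizing constant is the product of the local ones, which are finite, and the stationary law factorizes.

(c) By (a), (b), and ergodicity, $\overline Q$ is at most the sum of the stationary means computed in Propositions~\ref{prop:means} and~\ref{prop:self}.
\end{proof}

No term $F_n$ depends on the size of the network, the lengths of its routes, or the load at another intersection. Using the square-root rule everywhere attains the order of the surrogate of \citet{tan} with no demand information. The other two rules improve on that order by a factor $1-\rho_n$.

If vehicles can be called individually, as jobs and packets can, the bound holds for each route separately.

\begin{corollary}[Trip times]
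\label{cor:trip}
Suppose instead that vehicles arrive as independent Poisson streams on finitely many fixed routes, with all $\rho_n<1$, and that the controller can choose which waiting vehicle, if any, uses an opportunity. With the rules of Theorem~\ref{thm:network}, the long-run mean trip time on a used route $(e_1,\dots,e_k)$ can be kept at most $\sum_i\E X_{e_i}/\nu_{e_i}$. In particular, if all phases consist of one movement, a controller with no knowledge of the rates achieves at most
\[
\sum_{i=1}^k\frac{(m_{n_i}+2)\,h_{e_i}}{1-\rho_{n_i}},\qquad e_i\in\mathcal M_{n_i}.
\]
\end{corollary}

\begin{proof}
Let each vehicle keep its own token and use the opportunities assigned to that token. By realization it reaches each movement, and the exit, no later than the token. Split each station according to route and position on the route, and multiply $\Phi$ by the corresponding multinomial coefficients. This leaves the service rate of each token unchanged, and Lemma~\ref{lem:whittle} applies. A class of rate $\lambda'$ at movement $e$ then has mean population $(\lambda'/\nu_e)\E X_e$. Little's law completes the proof.
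\end{proof}

\subsection{Optimality among all controllers}

Synchronized signals may pass a platoon along without stopping it, so an additive lower bound requires some mixing of traffic. It is enough that an incoming stream splits between conflicting movements, as with a protected left turn. Define
\[
c_n=\max\Big\{\frac{(\nu_g\,r_{ge}\,r_{gf})^2}{\mu_g}:\ g\in\mathcal M,\ \ e,f\in\mathcal M_n \text{ lie in no common phase}\Big\},
\]
with $c_n=0$ if there is no such pair $e,f$.

\begin{theorem}[Additive lower bound]
\label{thm:lower}
In the model of Section~\ref{sec:model}, suppose $\rho_n<1$ for all $n$. Almost surely, every choice of signal sequences satisfies
\[
\overline Q\ \ge\ \sum_{n\in\mathcal V}\Big(\frac{c_nI_n}{1-\rho_n}-1\Big).
\]
The sequences may be chosen centrally and with knowledge of all future entries and turns.
\end{theorem}

\begin{proof}
We work on the event that the strong law holds for the entries and for the sequences $\xi_g$, taken singly and in consecutive pairs. Assume $\overline Q<\infty$. Vehicles exit at a bounded rate, so $|Q(t)|=o(t)$; otherwise $\int_t^{2t}|Q|\,ds$ would be of order $t^2$ along a sequence of times. The discharge counts therefore satisfy $D(t)=\lambda t+R^\top D(t)+o(t)$, and so $D(t)/t\to\nu$.

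Fix $n$ with $c_n>0$ and a maximizing triple $(g,e,f)$, and put $\gamma=\nu_gr_{ge}r_{gf}$. Cut $(0,t]$ at the starts of the green periods of $n$. By Lemma~\ref{lem:cycle}(b), there are at most $(1-\rho_n)t/I_n+o(t)$ pieces. In each piece, at least one of $e$ and $f$ has no opportunity.

Pair the $(2i-1)$th and $2i$th vehicles discharged from $g$. Call a pair \emph{split} if one vehicle goes to $e$ and the other to $f$. A pair is \emph{completed} when its second vehicle is discharged. By time $t$, $\gamma t+o(t)$ split pairs are completed, and completions are at least $2h_g$ apart.

Suppose $l_k\ge1$ split pairs are completed in the $k$th piece. All but at most the first lie entirely in that piece. In each of these, one vehicle waits at $n$ from the completion of the pair until the piece ends. The total wait in the piece is at least
\[
2h_g\sum_{i=0}^{l_k-2}i\ \ge\ h_g(l_k^2-3l_k),
\]
and the final expression is also a lower bound when $l_k=0$. The Cauchy--Schwarz inequality gives
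\[
\liminf_{t\to\infty}\frac1t\int_0^t\sum_{i\in\mathcal M_n}Q_i(s)\,ds\ \ge\ \frac{h_g\gamma^2I_n}{1-\rho_n}-3h_g\gamma .
\]
Here $h_g\gamma^2=c_n$, and $h_g\gamma\le1/4$ because $\nu_g\le\mu_g$ and $r_{ge}+r_{gf}\le1$. Summing over $n$ proves the theorem.
\end{proof}

\begin{corollary}[Size-independent optimality]
\label{cor:opt}
For each $d\ge1$ there is a constant $C_d$ with the following property. Suppose that $|\mathcal M_n|\le d$, $I_n\ge1/d$, $c_n\ge1/d$, and $\rho_n<1$ for all $n$, and that all saturation flows lie in $[1/d,d]$. Use the self-timed rule wherever it applies and the fixed-timescale rule of Theorem~\ref{thm:network} elsewhere. Then almost surely
\[
\overline Q\ \le\ C_d\sum_{n\in\mathcal V}\frac{I_n}{1-\rho_n}\ \le\ d\,C_d\,\big(\overline Q{}'+|\mathcal V|\big),
\]
where $\overline Q{}'$ is the performance of any other controller.
\end{corollary}

\begin{proof}
The quantities $U_n$, $J_n/I_n$, $L_n/I_n$, and $(m_n+2)/I_n$ are bounded in terms of $d$. Apply Theorems~\ref{thm:network} and~\ref{thm:lower}.
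\end{proof}

On these networks, then, central coordination and perfect prediction can improve on local timescales by at most a constant factor and one vehicle per intersection.

\subsection{Comparison with variable-timescale max-pressure}

Local timescales alone do not give the additive bound. In the present model, VT-MP operates as follows. Every $T_n=\kappa I_n/(1-\rho_n)$ units of time, intersection $n$ selects a phase $p$ maximizing
\[
\sum_{e\in p}\mu_e\Big(Q_e-\sum_fr_{ef}Q_f\Big).
\]
It holds that phase for the ensuing frame, losing the first $I_n$ units of time if the phase has changed.

\begin{theorem}[VT-MP is not additive]
\label{thm:vtmp}
For every sufficiently large $K$ there is a network of $K$ intersections with single-movement phases and $\mu_e=I_n=1$ on which the self-timed rule gives $\overline Q\le4000K^2$ almost surely, while VT-MP with any $\kappa\in(1,2]$ gives $\overline Q\ge K^3/1000$ almost surely.
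\end{theorem}

The proof is in Appendix~\ref{app:vtmp}. The network is a corridor with one bottleneck at its end. MP serves a corridor movement only when its queue is at least as long as the next one, so the bottleneck queue is reproduced at every upstream intersection. Related accumulation along routes is known for backpressure without switching loss \citep{bss,bdw}.

\subsection{Discussion and limitations}

The exact product form belongs to the tokens. For vehicles that simply obey the lights, we bound the total queue and not the queue at each intersection, since a vehicle can run ahead of its token. The analysis requires stationary Poisson entries and does not model finite storage, link travel times, or maximum red times. The constants have not been optimized, and we report no simulations. Corollary~\ref{cor:opt} concerns scaling and does not predict which controller is better on a particular small network.

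Theorem~\ref{thm:dichotomy} applies only to Burke rules with a single empty state. It does not exclude controllers that learn the load over time, or controllers that give up exact Poisson output. We have not established an additive bound of order $\sum_nI_n/(1-\rho_n)$ for general phases without load information.

\section{Conclusions}
\label{sec:conclusion}

Switching loss is compatible with Burke's theorem. A signal can meet every departure time of a virtual queue that preserves Poisson traffic. Under Poisson entries, independent turning, and unlimited storage, a network of such signals therefore has a mean total queue bounded by a sum of local terms. With bounded local parameters and conflicting turns, $\sum_nI_n/(1-\rho_n)$ is the optimal order, uniformly in the network size and up to one vehicle per intersection.

The results also identify what an intersection must know in this framework. With single-movement phases it needs no demand information. With shared phases an approximate local timescale suffices, and a Burke rule that goes without it loses a further factor $1/(1-\rho)$ in the worst case.

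\appendix

\section{Detailed proof of realization for the self-timed rule}
\label{app:self}

Put $\theta=\alpha/10$ and $Z_0=mh^-=2.2L/\theta^2$. Cycle $k$ is $(t_k,t_{k+1}]$, with $t_0=0$ and length $T_k=\theta(Z(t_k)+Z_0)\ge L$. Define the clock
\[
v(t)=\int_0^t\frac{ds}{m+|x(s)|}.
\]
A token of movement $e$ that arrives at time $a>0$ leaves the first stage when the clock reaches its \emph{tag} $v(a)+h_e$. The controller lists tokens by tag. All processes are taken right-continuous. Over any interval, the elapsed time equals the first-stage work done plus $m$ times the increment of $v$.

When a token changes stage, its headway moves from $Y$ to $V$. Hence $Z$ is continuous, and almost everywhere $Z'=|x|/(m+|x|)-\mathbf 1\{V>0\}$. It follows that
\begin{equation}
Z'\le1\qquad\text{and}\qquad Z+mv\ \text{ is nondecreasing}.
\label{eq:Z}
\end{equation}

\begin{lemma}[Bound on the cycle rate]
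\label{lem:count}
Let $s<b$ satisfy $v(b)-v(s)\ge h^-$, and put $\Gamma=Z(b)+m(v(b)-v(s))$. Then $Z_0\le\Gamma$, $Z\le\Gamma$ on $[s,b]$, and
\[
\int_s^b\frac{du}{Z(u)+Z_0}\le\frac{8\Gamma}{Z_0}.
\]
\end{lemma}

\begin{proof}
The first two assertions follow from the hypothesis and \eqref{eq:Z}. Consider an interval $[s_0,s_1]$ over which $v$ increases by $\delta\le h^-/2$. Let $\Delta\ge0$ be the increment of $Z+mv$ over it.

The tokens in the first stage at $s_1$ received at most $Y(s_1)$ work in total during the interval. A token that left the first stage during the interval received at most $\delta$ in it, and had already received at least $h^--\delta\ge\delta$ by $s_0$. Such tokens therefore received at most $Y(s_0)$ in total. Thus
\[
s_1-s_0\le m\delta+Z(s_0)+Z(s_1)=2Z(s_0)+\Delta .
\]
By \eqref{eq:Z} and $m\delta\le Z_0/2$, we have $Z+Z_0\ge Z(s_0)+Z_0/2$ on the interval. Its contribution to the integral is at most $2+2\Delta/Z_0$.

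Partition $[s,b]$ into $\lceil2(v(b)-v(s))/h^-\rceil\le3\Gamma/Z_0$ such intervals. Their values of $\Delta$ sum to at most $\Gamma$. The integral is at most $6\Gamma/Z_0+2\Gamma/Z_0$.
\end{proof}

Fix a token with tag $\varphi$ that leaves the first stage at a finite time $b$. Call a token \emph{urgent} if its tag is at most $\varphi$. There are finitely many urgent tokens, and each cycle calls at least one token if any is listed. So the fixed token is called in some cycle $q\ge1$.

During the fixed token's stay in the second stage, each token that is there at time $b$ either finishes or receives at least $h^-$ work. In both cases it receives at least a fraction $\alpha$ of its remaining work. The release therefore occurs no earlier than $b+\alpha V(b)$. It suffices to prove
\begin{equation}
\omega:=t_{q+1}-b\ \le\ \alpha V(b),
\label{eq:goal}
\end{equation}
and we may assume $\omega>0$.

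Call cycle $k$ \emph{full} if it leaves uncalled an urgent token that arrived by $t_k$. A full cycle calls only urgent tokens, and their headways sum to more than $T_k-|\mathcal P|I-h^+\ge T_k-L$. Cycle $0$ is not full. Let $p$ be the largest index in $\{1,\dots,q\}$ for which cycle $p-1$ is not full, and put $s=t_{p-1}$. Then cycles $p,\dots,q-1$ are full, and every urgent token called in cycles $p,\dots,q$ arrived after $s$. In particular the fixed token did, so $\Delta v:=v(b)-v(s)\ge h^-$. Let $\Gamma$ be as in Lemma~\ref{lem:count}.

Let $W$ be the sum of the headways called in cycles $p,\dots,q-1$. These tokens received all their first-stage work in $(s,b]$. The tokens still in the first stage at $b$ are not urgent. If one of them has received work $w\le h^+$, then it received $\min(w,\Delta v)\ge\alpha w$ of it in $(s,b]$. Hence
\[
W\le b-s-m\Delta v-\alpha Y(b)\le b-s-\alpha\big(\Gamma-V(b)\big).
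\]
Since $t_q-t_p\le W+L(q-p)$, we obtain
\begin{equation}
\omega\le T_{p-1}+T_q+L(q-p)-\alpha\big(\Gamma-V(b)\big).
\label{eq:omega}
\end{equation}

By Lemma~\ref{lem:count} and $Z'\le1$, we have $T_{p-1}\le2\theta\Gamma$ and $T_q\le\theta(2\Gamma+\omega)$. Within cycle $k$, $Z+Z_0\le(1+\theta)(Z(t_k)+Z_0)$. Each cycle therefore contributes at least $\theta/(1+\theta)$ to $\int du/(Z+Z_0)$. Cycles $p,\dots,q-1$ lie in $[s,b+\omega]$, so
\[
L(q-p)\le\frac{L(1+\theta)}{\theta}\cdot\frac{8\Gamma+\omega}{Z_0}\le\frac\theta2\,(8\Gamma+\omega),
\]
where we used $\theta\le0.1$ and $Z_0=2.2L/\theta^2$. Substituting in \eqref{eq:omega}, with $\alpha=10\theta$ and $V(b)\le\Gamma$, gives
\[
(1-1.5\,\theta)\,\omega\le8\theta\Gamma-10\theta\big(\Gamma-V(b)\big)\le8\theta V(b).
\]
Thus $0.85\,\omega\le0.8\,\alpha V(b)$, which proves \eqref{eq:goal}. \qed

\section{Detailed derivation of the square-root bound}
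\label{app:sqrt}

Assume $0<\rho<1$, since the case $\rho=0$ is trivial. Put
\[
\varepsilon=1-\rho,\qquad \eta=\varepsilon/8,\qquad \rho'=1-\varepsilon/2,\qquad \nu'=(\rho'/\rho)\,\nu .
\]
Then $|\nu'|\le U$. Define $u_i$ by $\sum_iu_is^i=\prod_j(1-s\,a_j\cdot\nu')^{-1}$. Grouping \eqref{eq:phiT} by $i=|x|$ and $l=|y|$ gives
\[
G(\nu')=\sum_{i\ge0}u_i\prod_{k=1}^i\frac{T(k)}{T(k)-L}\ \sum_{l\ge0}\frac{(2|\nu'|)^l}{l!}\prod_{k=i+1}^{i+l}T(k).
\]
Since $T(k)/(T(k)-L)=1+\sqrt{2UL/k}$, the first product is at most
\[
\exp\big(2\sqrt{2ULi}\big)\le\exp\big(\eta i+2UL/\eta\big).
\]
The inequality of arithmetic and geometric means also gives
\[
T(k)\le\frac{\eta}{4U}\,(k+q),\qquad q=\frac{4UL}{\eta}+\frac{2UL}{\eta^2}.
\]
By the negative binomial series, the inner sum is at most $(1-\eta/2)^{-(i+q+1)}\le\exp(\eta(i+q+1))$. Finally, $\rho'\exp(2\eta)\le\exp(-\varepsilon/4)\le1-\varepsilon/5$. Combining these estimates,
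\[
\log G(\nu')\le\frac{4UL}{\eta}+4UL+\eta+J\log\frac5\varepsilon\le\frac{36UL+2J}{\varepsilon},
\]
where we used $\varepsilon\log(5/\varepsilon)\le\log5$ on $(0,1]$. In particular $1\le G(\nu)\le G(\nu')<\infty$, and the rule is Burke at $\nu$ by Lemma~\ref{lem:burke}. Jensen's inequality gives
\[
\E_\nu|X|\,\log\frac{\rho'}{\rho}\le\log\E_\nu\Big(\frac{\rho'}{\rho}\Big)^{|X|}=\log\frac{G(\nu')}{G(\nu)}\le\frac{36UL+2J}{\varepsilon}.
\]
Since $\log(\rho'/\rho)\ge\varepsilon/2$, Proposition~\ref{prop:means}(b) follows. \qed

\section{Detailed proof of the lower bound for VT-MP}
\label{app:vtmp}

Intersection $n\in\{1,\dots,K\}$ has a main movement $g_n$. Vehicles go from $g_n$ to $g_{n+1}$ and exit after $g_K$. Each intersection $n<K$ has one side movement, and intersection $K$ has two. Side vehicles exit after discharge. Every movement is its own phase, and all saturation flows and switching losses equal one. Vehicles enter $g_1$ and each side movement at rate $\lambda=(1-K^{-2})/3$.

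Thus $\rho_n<2/3$ for $n<K$, and $\rho_K=1-K^{-2}$. Since $L_n\le6$, we have $m_n\le1320$. Theorem~\ref{thm:network} gives $\overline Q\le1322(2K+K^2)\le4000K^2$ for the self-timed rule.

Under VT-MP, $T_n\le6$ for $n<K$, and $T:=T_K\ge K^2$. Assume $\overline Q<\infty$. As in the proof of Theorem~\ref{thm:lower}, each $g_n$ then discharges $\lambda t+o(t)$ vehicles by time $t$. Order simultaneous discharges from downstream to upstream. Let $S_n(t)$ be the sum, over the discharges from $g_n$ up to $t$, of the queue left behind. Discharges from one movement are at least one time unit apart, so
\begin{equation}
\int_0^{t+1}Q_{g_n}(s)\,ds\ge S_n(t).
\label{eq:S}
\end{equation}

First consider the bottleneck. A frame offers at most $T+1$ opportunities to $g_K$. For large $K$ and $t$, at least $t/(4T)$ of the frames completed by $t$ therefore select $g_K$. Call a frame \emph{good} if both side movements received at least $T/4$ entries during the preceding frame. For large $K$, the long-run fraction of frames that are not good is below $1/10$. So at least $t/(8T)$ completed frames are good and select $g_K$.

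At least one side movement had no green in the frame preceding any such frame, so its pressure at the decision is at least $T/4$. Since $g_K$ was selected, $Q_{g_K}\ge T/4$ at that moment. The first $\lfloor T/8\rfloor$ opportunities of the frame are all used, and each leaves at least $T/8$ vehicles behind. Hence, for large $K$ and $t$,
\[
S_K(t)\ge\frac{t}{8T}\Big\lfloor\frac T8\Big\rfloor\frac T8\ge\frac{K^2t}{600}.
\]

Now let $n<K$. Side pressures are nonnegative, so a frame that selects $g_n$ starts with $Q_{g_n}\ge Q_{g_{n+1}}$. The frame contains at most six discharges from $g_n$, and these are the only arrivals to $g_{n+1}$. Each discharged vehicle therefore leaves behind at least the queue it finds at $g_{n+1}$, minus eleven.

Every departure from $g_{n+1}$ that leaves $j$ vehicles behind can be matched with a distinct earlier arrival that found $j$ vehicles. The queues found on arrival thus sum to at least $S_{n+1}(t)$. Since $11\lambda<4$, we get $S_n(t)\ge S_{n+1}(t)-4t$ for large $t$. Together with \eqref{eq:S}, this gives
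\[
\overline Q\ge K\Big(\frac{K^2}{600}-4K\Big)\ge\frac{K^3}{1000}
\]
for all sufficiently large $K$. \qed

\end{document}
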